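# Bandit-based Noisy Optimization: Short Proofs of the Runtime Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolet and Teytaud proved a lower bound for optimization from noisy binary observations, and showed that an algorithm based on Bernstein races attains it up to a logarithmic factor. We give short proofs of both theorems at full strength. The lower bound follows from rotating the noise modulo 1 and counting bit strings. The upper bound follows from the parallelogram law and Bernstein's inequality.

## 1 Introduction

When fitness values are noisy, an optimizer must evaluate points repeatedly before it can compare them. A race [5, 7] chooses the number of repetitions adaptively, by sampling until confidence intervals separate. [9] analyzes this approach on the sphere function and proves two theorems. Precision $\epsilon$ requires $\Omega(1/\epsilon)$ evaluations, and an explicit algorithm reaches it with $O(\frac1\epsilon\log\frac1\epsilon)$ evaluations. [10] and [1] extend the analysis to other fitness functions and noise models, and [2] proves lower bounds under a locality assumption. Our descriptions of these three later papers are largely from memory, and our detailed comparison is with [9], whose proofs are the simplest earlier ones known to us.

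We reprove both theorems of [9], replacing the central argument of each.

- **Lower bound.** [9] follows the classes of targets with identical histories, selects a largest class at each step, and compares its decay with a binomial variable by induction. We couple the runs so that the informative steps are fixed before the algorithm starts. Their number is exactly binomial, and no classes need to be followed.
- **Upper bound.** [9] separates the fitness values of the offspring using a projection, a case distinction, a change of variable and the minimization of a difference of square roots. We obtain the separation from one identity, valid for every position of the optimum. The running time is then read off the equation that defines the race.

The coupling is an instance of Doeblin minorization, that is, of simulating a channel by an erasure channel; see [6, Eqs. 1–2]. [8] uses a related coupling of two oracles up to their first informative reply. Counting the noise values that fall in a short interval already underlies [9] and, as we recall it, [2]. Our addition is the rotation, which makes this event independent of both the algorithm and the target. In the upper bound, the algorithm, the union bound and the geometric summation of costs come from [9]. The only nontrivial external results we use are Bernstein's inequality and the law of large numbers.

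Throughout, $B(N,p)$ is a binomial variable, $\{s\}$ is the fractional part of $s$, $s_+=\max(s,0)$, and $\|\cdot\|$ is the Euclidean norm. Section 2 proves the lower bound, Section 3 proves the upper bound, and Section 4 concludes.

## 2 The lower bound

Let $X$ be a set, let $f:X\times X\to\mathbb R$, and put
$$d(t,t')=\sup_{x\in X}|f(x,t)-f(x,t')|.$$
This function is symmetric and satisfies the triangle inequality. An optimizer $Opt$ looks for an unknown target $t\in X$ as follows.

> **Algorithm 1 (framework of [9]).** Let $\theta_1,\dots,\theta_N$ be independent and uniform on $[0,1]$. For $n=1,\dots,N$:
>
> 1. $Opt$ chooses $x_n$ as a function of the previous points and answers.
> 2. It receives $y_n=1$ if $f(x_n,t)<\theta_n$, and $y_n=0$ otherwise.
>
> The output is $x_N$, so the last answer is unused.

**Theorem 1.** *Let $N,D$ be positive integers, $0<\epsilon<\epsilon_0$ with $\epsilon\le1$, and $0<\delta<1$. Assume:*

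- *$H(\epsilon_0,D)$: for every $0<\epsilon_1<\epsilon_0$, there are $D$ points of $X$ at pairwise $d$-distance $\epsilon_1$;*
- *$H_{PAC}(\epsilon,N,\delta)$: for every target $t$, the output of $Opt$ satisfies $P(d(x_N,t)<\epsilon/2)\ge1-\delta$.*

*Then*
$$P\big(B(N,\epsilon)\ge\lceil\log_2D\rceil\big)\ge1-D\delta.\tag{1}$$

**Remarks.** The condition $\epsilon\le1$ is implicit in [9], since $B(N,\epsilon)$ must be defined. The assumption $\delta<1/(2D)$ made there is not needed. For a randomized optimizer, give the same independent seed to all the runs in the proof.

**Example.** Let $X\subset\mathbb R^k$ be a box with nonempty interior and diameter at most 1, and let $f(x,t)=\|x-t\|$. Then $d$ is the Euclidean distance, and small regular simplices give $H(\epsilon_0,k+1)$ for some $\epsilon_0>0$. The observation $1-y_n$ has conditional mean $\|x_n-t\|$, as in Section 3.

**Proof of Theorem 1.** Take $t_1,\dots,t_D$ at pairwise distance $\epsilon$, and put $a(x)=\min_i f(x,t_i)$. All the values $f(x,t_i)$ lie in $[a(x),a(x)+\epsilon]$.

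Draw $U_1,\dots,U_N$ independently and uniformly from $[0,1)$. Run $Opt$ once on each target $t_i$, using in each run the noise
$$\theta_n=\{a(x_n)+U_n\},$$
where $x_n$ is the current point of that run. Given $U_1,\dots,U_{n-1}$, the point $x_n$ is fixed and $\theta_n$ is uniform. Each run therefore has the law prescribed by Algorithm 1.

Call step $n$ *informative* if $U_n\le\epsilon$. The number $K$ of informative steps has the law of $B(N,\epsilon)$. At any other step, $\theta_n\notin[a(x_n),a(x_n)+\epsilon]$, so $y_n=1$ exactly when $a(x_n)<\theta_n$. This answer depends only on $x_n$ and $U_n$.

Hence two runs with the same answers at the $K$ informative steps coincide throughout, and the $D$ runs have at most $2^K$ distinct outputs. An output is at distance less than $\epsilon/2$ from at most one $t_i$, so at least $D-2^K$ runs fail. Each run fails with probability at most $\delta$, which gives
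$$P(2^K<D)\le\mathbb E\,(D-2^K)_+\le D\delta.\tag{2}$$
This proves Eq. 1. $\square$

**Further remark.** Since $\mathbb E\,2^K=(1+\epsilon)^N$ and $P(K=0)=(1-\epsilon)^N$, Eq. 2 also gives
$$(1+\epsilon)^N\ge D(1-\delta),\qquad (D-1)(1-\epsilon)^N\le D\delta.$$
For $D\ge2$, $\delta\le\frac14$ and $\epsilon\le\frac12$, it follows that $N\ge\frac1\epsilon\log\frac{3D}4$ and $N\ge\frac1{2\epsilon}\log\frac1{2\delta}$. Thus $N=\Omega(\log(D/\delta)/\epsilon)$, even when $\delta$ does not decrease with $D$.

## 3 Tightness: runtime of the racing algorithm

From now on, $D$ is the dimension and $X_0=[x_0^-,x_0^+]\subset\mathbb R^D$ is a box not reduced to a point. Evaluating $x$ returns a fresh independent copy of a random variable $f_{noise}(x)$, whose mean is denoted by $f(x)$.

> **Algorithm 2 (Algorithms 2 and 3 of [9]).** Fix $0<\delta<1$. For $n=0,1,2,\dots$:
>
> 1. **Offspring.** Let $m$ be the center of $X_n$. Choose a longest side, with length $w_n$ and unit direction $e$. The three *arms* are $m$ and $m\pm\frac{w_n}2e$. Put
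> $$v_n=\sqrt D\,w_n,\qquad \delta_n=\frac{6\delta}{\pi^2(n+1)^2}.$$
> 2. **Race.** In round $t=1,2,\dots$, evaluate each arm once. Let $\hat f_t(a)$ be the average of the $t$ values obtained for arm $a$ in this race. Define the precision $\rho=\rho_{n,t}>0$ by
> $$3\exp\Big(-\frac{t\rho^2}{2v_n+2\rho/3}\Big)=\frac{6\delta_n}{\pi^2t^2}.\tag{3}$$
> Stop at the first round $t=T_n$ in which two arms, called $good$ and $bad$, satisfy $\hat f_t(bad)-\hat f_t(good)\ge2\rho_{n,t}$.
> 3. **Cut.** Set $X_{n+1}=\{x\in X_n:\|x-good\|\le\|x-bad\|\}$.

**Remark: the pseudocode of [9].** Our $w_n$, $v_n$ and $\rho_{n,t}$ are called $\delta_n^{max}$, $\epsilon_1$ and $\epsilon_{(t)}$ there. We have corrected three misprints in the printed race, in each case following the analysis in [9]:

- The supremum defining $\epsilon_{(t)}$ is infinite and must be an infimum.
- Since $f$ is minimized, $good$ is the arm with the smaller average.
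- The stopping test uses the current precision $\epsilon_{(t)}$, as in Propositions 1 and 2 of [9]. With the initial constant in its place, one round of Bernoulli observations could discard the optimum with a probability independent of $\delta$.

**Theorem 2.** *Suppose that $\|x_0^+-x_0^-\|\le1$, that $f_{noise}$ takes values in $[0,1]$, and that $f(x)=\|x-x^*\|$ for some $x^*\in X_0$. Then almost surely every race of Algorithm 2 ends, and the following hold.*

- ***Soundness:*** *$\operatorname{diam}X_n\le\sqrt D\,(3/4)^{\lfloor n/D\rfloor}$ for every $n$.*
- ***Consistency:*** *on an event of probability at least $1-\delta$, we have $x^*\in X_n$ for every $n$.*
- ***Rate:*** *on the same event, for every $0<\epsilon<1$, the diameter is at most $\epsilon$ after at most $2A\log(2A/\delta)$ evaluations, where $A=2\cdot10^5D^3/\epsilon$. For fixed $D$ and $\delta$, this is $O(\frac1\epsilon\log\frac1\epsilon)$.*

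**Remark: Bernstein's inequality.** We use the following classical form [3; 4, p. 124]. If $Z_1,\dots,Z_t$ are independent copies of a variable $Z\in[0,1]$ with variance at most $v$, then for every $\rho>0$,
$$P\Big(\Big|\frac1t\sum_{s=1}^tZ_s-\mathbb EZ\Big|>\rho\Big)\le2\exp\Big(-\frac{t\rho^2}{2v+2\rho/3}\Big).$$

**Proof of Theorem 2.** Note that $\operatorname{diam}X_n\le v_n$. Taking logarithms in Eq. 3 gives
$$t=\Big(\frac{2v_n}{\rho_{n,t}^2}+\frac2{3\rho_{n,t}}\Big)L_{n,t},\qquad L_{n,t}=\log\frac{\pi^4(n+1)^2t^2}{12\delta}>2.\tag{4}$$
In particular, $\rho_{n,1}>1$, and $\rho_{n,t}\to0$ as $t\to\infty$.

*Separation of the arms.* The parallelogram law reads
$$f(m-\tfrac{w_n}2e)^2+f(m+\tfrac{w_n}2e)^2=2f(m)^2+\tfrac12w_n^2.$$
So one of the two outer arms, say $b$, satisfies
$$f(b)^2-f(m)^2\ge\frac{w_n^2}4=\frac{v_n^2}{4D}.\tag{5}$$
As $f(b)>f(m)$ and $\rho_{n,t}\to0$, every race ends almost surely, by the law of large numbers.

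*Soundness.* The bisector of two arms meets the chosen side at $\frac14$, $\frac12$ or $\frac34$ of its length. The cut therefore leaves a box and keeps at most $\frac34$ of that side. Among the iterations $n,\dots,n+D$, two, say $i<j$, choose the same coordinate. Thus $w_{n+D}\le w_j\le\frac34w_i\le\frac34w_n$, and
$$v_{n+k}\le(3/4)^{\lfloor k/D\rfloor}v_n\qquad(n,k\ge0).\tag{6}$$
Since $v_0\le\sqrt D$, soundness follows.

*Consistency.* Imagine that each race keeps sampling after it stops. Call race $n$ *accurate* if $|\hat f_t(a)-f(a)|\le\rho_{n,t}$ for all three arms $a$ and all $t\ge1$. An accurate race returns arms with $f(good)\le f(bad)$, so its cut cannot remove $x^*$.

Condition on a history in which races $0,\dots,n-1$ are accurate. Then $x^*\in X_n$, so each observation $Z$ of race $n$ satisfies $\operatorname{Var}Z\le\mathbb EZ^2\le\mathbb EZ\le v_n$. Round 1 cannot violate accuracy, because $\rho_{n,1}>1$. By Bernstein's inequality and Eq. 3, race $n$ is inaccurate with conditional probability at most
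$$\sum_{t\ge2}\frac{12\,\delta_n}{\pi^2t^2}=\Big(2-\frac{12}{\pi^2}\Big)\delta_n<\delta_n.$$
Since $\sum_n\delta_n=\delta$, all races are accurate with probability at least $1-\delta$. On this event, $x^*\in X_n$ for every $n$.

*Rate.* Work on this event. If $v_0\le\epsilon$, no evaluation is needed. Otherwise let $M$ be the last index with $v_M>\epsilon$. Then $\operatorname{diam}X_{M+1}\le\epsilon$, so it suffices to bound the finite number $S=3(T_0+\dots+T_M)$.

Fix $n\le M$ and put $t=T_n-1$. We have $t\ge1$ because $\rho_{n,1}>1$. The race is accurate and did not stop in round $t$, so $f(b)-f(m)<4\rho_{n,t}$. Also $f(b)+f(m)\le2v_n$. Multiplying these inequalities and comparing with Eq. 5 gives
$$\rho_{n,t}>\frac{v_n}{32D}.$$
Both $n+1$ and $t$ are at most $S/3$, so $L_{n,t}\le4\log(S/\delta)$. Eq. 4 now yields
$$T_n\le2t\le\frac{8\,(2048D^2+22D)}{v_n}\log\frac S\delta\le\frac{16560\,D^2}{v_n}\log\frac S\delta.$$
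By Eq. 6,
$$\sum_{n\le M}\frac1{v_n}\le\frac1{v_M}\sum_{k\ge0}(3/4)^{\lfloor k/D\rfloor}\le\frac{4D}\epsilon.$$
Summing over $n$, and then using $\log z\le z$ with $z=S/(2A)$, we obtain
$$S\le A\log\frac S\delta\le\frac S2+A\log\frac{2A}\delta.$$
Hence $S\le2A\log(2A/\delta)$. $\square$

## 4 Conclusion

Each bound of [9] comes from one elementary fact. For the lower bound, the noise can be generated so that only $B(N,\epsilon)$ answers, at steps chosen in advance, carry information about the target. For the upper bound, the second difference of $\|x-x^*\|^2$ does not depend on $x^*$, so three equally spaced arms cannot all have the same fitness, and their separation is explicit.

**Further work.** The proofs also give the dependence on dimension and confidence. For the sphere with Bernoulli noise, small $\epsilon$ and $\delta\le\frac14$, the number of evaluations needed lies between $\Omega(\frac1\epsilon\log\frac D\delta)$ and $O(\frac{D^3}\epsilon\log\frac D{\epsilon\delta})$. We have not tried to close this gap or to optimize the constants.
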